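# A converse to the invariance principle for test supermartingales in coherent filtrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anytime-valid t-test becomes a martingale only after the data are reduced by invariance. We ask which other null hypotheses can be handled by reducing the data. We consider i.i.d. observations and closed null models with a common support and finite Kullback–Leibler (KL) divergences. The reduction is required to be *coherent*: the reduced sample determines the reduction of every subsample, taken in any order. Suppose that such a reduction distinguishes the null from every other distribution with a density. Suppose also that, against mixtures of two null distributions, its test supermartingales achieve the KL divergence to the null as their growth rate. We prove that the null is then convex modulo a group of transformations of the sample space, and we give a quantitative version. In particular, a null that contains no line segment must be a single orbit. No group or smoothness is assumed. If the orbit is locally compact then so is the group, and its right Haar Bayes factor, whenever defined, grows at least as fast as every test supermartingale of the reduction. Among regular one-parameter exponential families whose sufficient statistic takes at least three values, only normal and gamma families can qualify.

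## 1. Introduction

We study when a composite null hypothesis $\mathcal P$ can be tested by a nonnegative supermartingale without losing evidence. Such test supermartingales give type-I error control under optional stopping (Ramdas et al., 2023). If $X_1,X_2,\dots$ are i.i.d. from an alternative $Q$, the expected logarithm of a test supermartingale grows at rate at most

$$\mathrm{KL}(Q,\mathcal P):=\inf_{P\in\mathcal P}\mathrm{KL}(Q,P).\tag{1}$$

Two mechanisms are known to achieve this rate. The first is convexity. If $\mathcal P$ is convex and (1) is finite, one multiplies the optimal e-statistics of the single observations (Grünwald, de Heide and Koolen, 2024). This fails for the usual parametric models, because a bet on the next observation that is fair under two null distributions is also fair under their mixture.

The second mechanism is group invariance. For the null $\{N(0,\sigma^2):\sigma>0\}$ of the t-test, one reveals only $M_n=(X_1/|X_1|,\dots,X_n/|X_1|)$. The null becomes simple, and the likelihood ratio of $M_n$ is a martingale in the reduced filtration. Pérez-Ortiz, Lardy, de Heide and Grünwald (2024), hereafter PLHG, proved under regularity conditions that this ratio is worst-case growth optimal whenever the group is amenable. The ratio is a Bayes factor with a right Haar prior.

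Most models are neither convex nor generated by a group, and there are many ways to discard information. Can some other reduction do for the Poisson model, or for gamma distributions of unknown shape, what scale invariance does for the t-test?

We show that it cannot, provided the reduction is *coherent*: it ignores the order of the data, and what it reveals about a sample includes what it reveals about each subsample. Maximal invariants, ranks and signs are coherent. So is the filtration of an analyst who may inspect a collection of statistics on arbitrary subsamples before deciding whether to continue.

Our main result, Theorem 1, concerns closed null models with a common support and finite divergences. Suppose a coherent reduction distinguishes such a model from all other distributions with a density, and achieves (1) against mixtures of two null distributions. Then any two members of the model can be joined by a line segment inside it, once one of them has been moved by a symmetry of the reduction. In this sense convexity and invariance are the only two mechanisms. If the model contains no segments, achieving (1) is equivalent to the model being a single orbit (Corollary 2). For locally compact models, local compactness of the group, which PLHG assume, then becomes a conclusion (Theorem 6).

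The main tool is a bound on the growth rate of all test supermartingales of such a reduction (Theorem 5). It says that the reduction can do no more than move each null distribution along its orbit to the point closest to the alternative. The convex hull of these points remains an obstacle.

Section 2 gives definitions and reviews related work. Section 3 states the results, and Section 4 applies them to exponential families and contingency tables. Section 5 discusses the assumptions, and Section 6 contains the proofs.

## 2. Preparation for the Main Results

### 2.1. Notation

Observations take values in a standard Borel space $\mathcal X$ with a reference probability measure $\mu$. Let $\mathcal D$ be the set of distributions that have a density with respect to $\mu$, and let $\mathcal D_+$ consist of those equivalent to $\mu$. Throughout, the null model $\mathcal P$ is a nonempty subset of $\mathcal D_+$.

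We write $X^n=(X_1,\dots,X_n)$. The law of a statistic $V$ under i.i.d. sampling from $Q$ is $Q^V$, and the image of $Q$ under a map $g:\mathcal X\to\mathcal X$ is $gQ$. A *line segment* is a set $\{(1-t)P_0+tP_1:0\le t\le1\}$ with $P_0\ne P_1$.

### 2.2. Coherent reductions and their symmetries

A *reduction* is a sequence $M$ of Borel statistics $M_n=m_n(X^n)$ with values in standard Borel spaces. It is *coherent* if, for every $n$ and all distinct $i_1,\dots,i_k\le n$, the statistic $m_k(X_{i_1},\dots,X_{i_k})$ is $\mu^n$-almost surely a measurable function of $M_n$. In that case $\mathcal F_n=\sigma(M_1,\dots,M_n)$ equals $\sigma(M_n)$ up to null sets.

For $Q,Q'\in\mathcal D$ we write $Q\equiv Q'$ if $Q^{M_n}=Q'^{M_n}$ for all $n$. The reduction is *ancillary* for $\mathcal P$ if $P\equiv P'$ for all $P,P'\in\mathcal P$. It *separates* $\mathcal P$ if no $Q\in\mathcal D\setminus\mathcal P$ satisfies $Q\equiv P$ for some $P\in\mathcal P$. Without separation, some alternative cannot be detected from the reduced data at any sample size.

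A *symmetry* of $M$ is a Borel map $g:\mathcal X\to\mathcal X$ that is invertible up to null sets, has $g\mu\in\mathcal D_+$, and satisfies

$$m_n(gx_1,\dots,gx_n)=m_n(x_1,\dots,x_n)\qquad\mu^n\text{-a.e., for every }n.$$

Identifying maps that agree almost everywhere, the symmetries form a group $\Gamma$, which may be trivial. For $g\in\Gamma$ we have $gQ\equiv Q$ and $\mathrm{KL}(gQ,gP)=\mathrm{KL}(Q,P)$. A member of the orbit $\Gamma P$ is *aligned with* $Q$ if it minimizes $\mathrm{KL}(Q,\cdot)$ over that orbit.

### 2.3. Test supermartingales and their growth rate

An *$M$-test supermartingale* is a nonnegative process $(T_n)$ with $T_0=1$ that is an $(\mathcal F_n)$-supermartingale under every $P\in\mathcal P$. The best growth rate against $Q$ is

$$\mathrm{GR}_M(Q)=\sup_T\ \limsup_{n\to\infty}\frac1n\,\mathbf E_Q[\ln T_n],$$

where undefined expectations count as $-\infty$. Since $\mathbf E_P[T_n]\le1$ for every $P\in\mathcal P$, we have $0\le\mathrm{GR}_M(Q)\le\mathrm{KL}(Q,\mathcal P)$. We call $M$ *efficient* if it separates $\mathcal P$ and $\mathrm{GR}_M(Q)=\mathrm{KL}(Q,\mathcal P)$ for every $Q\in\mathcal D_+$.

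**Example 1 (t-test).** Let $\mathcal P=\{N(0,\sigma^2):\sigma>0\}$. The unreduced data $M_n=X^n$ are coherent and separate $\mathcal P$. They are not efficient, because the growth rate against a mixture of two null distributions is zero. The reduction $M_n=(X_i/|X_1|)_{i\le n}$ is also coherent, and every change of scale is one of its symmetries.

### 2.4. Previous and related work

Ramdas et al. (2022) introduced fork-convexity to explain why composite nulls may have no useful test supermartingale in a given filtration. Inequality (7) below is an instance of their idea. Coarser filtrations restore power for group models (PLHG) and for independence (Henzi and Law, 2024), and Ramdas et al. (2023) raise the choice of filtration as a general question.

If the supermartingale property is given up, universal inference achieves (1) in regular models (Wasserman, Ramdas and Balakrishnan, 2020; Hao and Grünwald, 2024). Ram and Ramdas (2026) determine the best growth rate for general i.i.d. nulls, without a coherence requirement. Choe and Ramdas (2026) and Corenflos (2026) study the cost of validity in the data filtration.

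The question of which models have an ancillary "configuration" like that of a location family goes back to Fisher (1936). Lindley (1958) and Ferguson (1962) found that normal and gamma families are the only one-parameter exponential families that are transformed location families. Corollary 7 reaches the same list from efficiency, with no transformation given in advance.

Theorem 4 is a statistical form of known uniqueness theorems for exchangeable arrays and for functions of several variables (Vershik, 2002; Kallenberg, 2005; Borgs, Chayes and Lovász, 2010). The map $r$ in its proof is Vershik's purification. Compactness of the measure-preserving symmetry group, a special case of Theorem 6, is due to Vershik and Haböck (2007). The entropy argument for Theorem 5(i) follows Csiszár (1984); related large deviation results for ranks are due to Woodworth (1970). To our knowledge, the growth bound for composite nulls and the necessity of the group are new.

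## 3. Main Results

### 3.1. Efficiency forces convexity modulo a group

Consider first a maximal invariant of a finite group $G$. Given $M_n$, the sample is known up to an element of $G$. Under a null distribution $P$, the next observation is therefore predicted by a posterior mixture of the distributions $gP$. If the data come from $Q$, this posterior concentrates on the members of the orbit aligned with $Q$. A bet must be fair under the prediction from every orbit, and hence under mixtures of these predictions. The reduction thus removes the obstacle of mixtures within an orbit, but not between orbits.

We show that this picture holds when no group is given, and that efficiency then restricts the shape of the model.

**Assumption 1.** The model $\mathcal P$ is closed in $\mathcal D_+$ under total variation, and $\mathrm{KL}(P,P')<\infty$ for all $P,P'\in\mathcal P$.

**Theorem 1.** *Let Assumption 1 hold, and let $M$ be a coherent reduction that separates $\mathcal P$. Then $\mathcal P$ is a union of $\Gamma$-orbits. For any $P_0,P_1\in\mathcal P$, the orbit $\Gamma P_1$ has a member aligned with $P_0$. For any such member $P_*$, put*

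$$Q_t=(1-t)P_0+tP_*,\qquad \Delta=\sup_{0<t<1}\{\mathrm{KL}(Q_t,\mathcal P)-\mathrm{GR}_M(Q_t)\}.$$

*If $\Delta=0$, and in particular if $M$ is efficient, then $Q_t\in\mathcal P$ for every $t\in[0,1]$. In general,*

$$\mathrm{KL}(Q_{1/2},\mathcal P)\le 7\sqrt\Delta+\Delta\,\mathrm{KL}(P_*,P_0).\tag{2}$$

A model whose two-component mixtures are identifiable contains no line segment. For such models the theorem becomes an equivalence.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that $\mathcal P$ contains no line segment. The following are equivalent.*

1. *$M$ is efficient.*
2. *$\mathrm{GR}_M(Q)=\mathrm{KL}(Q,\mathcal P)$ for every mixture $Q$ of two members of $\mathcal P$.*
3. *$\mathcal P$ is a single orbit of $\Gamma$.*
4. *$M$ is ancillary for $\mathcal P$.*

The classical transformation models do have efficient reductions, whether or not the group is amenable.

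**Proposition 3.** *Let a group $G$ act on $\mathcal X$ by Borel bijections that preserve $\mu$-null sets. Suppose each $m_n$ is a Borel maximal invariant on an invariant set of full $\mu^n$-measure. Suppose also that, for some $k$, almost every $k$-tuple is fixed only by the identity. Then $M$ is coherent, $\Gamma=G$, and $M$ is efficient for every orbit $\mathcal P=GP$ with $P\in\mathcal D_+$.*

**Example 1 (continued).** By Proposition 3 the scale-invariant reduction is efficient. Against $N(\delta\sigma,\sigma^2)$ its growth rate is $\frac12\ln(1+\delta^2)$. By Corollary 2, every efficient coherent reduction for this null is invariant under a group that carries each variance to each other variance.

### 3.2. Ancillarity and growth rates

Theorem 1 rests on two results that do not need Assumption 1. The first produces the group.

**Theorem 4.** *Let $M$ be coherent.*

*(i) There is a Borel map $r$ from $\mathcal X$ to a standard Borel space such that each $M_n$ is almost surely a function of $(r(X_1),\dots,r(X_n))$, and the following holds. For $Q,Q'\in\mathcal D_+$, we have $Q\equiv Q'$ if and only if some symmetry of $M$, regarded as a reduction of the recoded data, carries $Q^r$ to $Q'^r$.*

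*(ii) If $M$ separates $\mathcal P$, no recoding is needed. The model $\mathcal P$ is a union of $\Gamma$-orbits, and $\{Q'\in\mathcal D:Q'\equiv Q\}=\Gamma Q$ for every $Q\in\mathcal D_+$.*

In particular, suppose a coherent reduction turns two hypotheses in $\mathcal D_+$ into simple ones. After recoding, each hypothesis then lies in an orbit of one common group.

The second result describes the growth rates.

**Theorem 5.** *Let $M$ be coherent.*

*(i) For $Q\in\mathcal D$ and $P\in\mathcal D_+$,*

$$\lim_{n\to\infty}\frac1n\mathrm{KL}(Q^{M_n},P^{M_n})=\min\{\mathrm{KL}(Q',P):Q'\in\mathcal D,\ Q'\equiv Q\}.$$

*For the remaining parts, suppose that $M$ separates $\mathcal P$. Let $Q\in\mathcal D_+$, and let $P_1,\dots,P_k\in\mathcal P$ satisfy $\mathrm{KL}(Q,P_i)<\infty$.*

*(ii) Each orbit $\Gamma P_i$ has a member aligned with $Q$. For every probability vector $w$,*

$$\mathrm{GR}_M(Q)\le\sup\ \mathrm{KL}\Big(Q,\sum_iw_iP_i'\Big),\tag{3}$$

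*where the supremum is over all choices of $P_i'\in\Gamma P_i$ aligned with $Q$.*

*(iii) If $\mathcal P=\bigcup_i\Gamma P_i$ and each $\Gamma P_i$ has exactly one aligned member $P_i'$, then*

$$\mathrm{GR}_M(Q)=\min_w\mathrm{KL}\Big(Q,\sum_iw_iP_i'\Big).$$

### 3.3. Recovering the right Haar prior

Give $\Gamma$ the topology in which $g_j\to g$ means that $g_jR\to gR$ in total variation for every $R\in\mathcal D$.

**Theorem 6.** *Let $M$ be coherent and separate $\mathcal P$. Suppose that $\mathcal P=\Gamma P$ is a single orbit and is locally compact under total variation. Then $\Gamma$ is a locally compact, second countable group, and the map $g\mapsto gP$ onto $\mathcal P$ is proper.*

*Let $\rho$ be a right Haar measure on $\Gamma$ and let $Q\in\mathcal D_+$. Write $p_g$ and $q_g$ for the densities of $(gP)^n$ and $(gQ)^n$, and put*

$$B_n=\frac{\int q_g(X^n)\,d\rho(g)}{\int p_g(X^n)\,d\rho(g)}.$$

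*If the denominator is finite almost everywhere, then $B_n$ is the likelihood ratio of $Q^n$ to $P^n$ on the events that are $\Gamma$-invariant up to null sets. In that case $\mathbf E_Q[\ln(T_n/B_n)]\le0$ for every $M$-test supermartingale $T$.*

For locally compact models covered by Corollary 2, every efficient coherent reduction therefore leads back to the statistic of PLHG, whenever that statistic is defined.

## 4. Testing without a group

### 4.1. Exponential families

Let $\mathcal P$ be a regular exponential family. That is, its densities are $\exp\{\theta\cdot s(x)-\psi(\theta)\}$, the representation is minimal, and $\theta$ ranges over the natural parameter space, which is open.

Assumption 1 holds. The divergences are finite. If a sequence of members converges to some $Q\in\mathcal D_+$, then the log-density of $Q$ is an almost everywhere limit of affine functions of $s$, and so is itself affine in $s$.

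**Corollary 7.** *Suppose a regular exponential family has an efficient coherent reduction.*

1. *If the family contains no line segment, the laws of $s(X)$ under its members are invertible affine images of one another.*
2. *If $s$ is real-valued and its support has at least three points, then $s(X)$ is either normal with fixed variance or an affine function of a gamma variable with fixed shape.*

*Proof.* Let $g\in\Gamma$. The function $(dP_\theta/dP_{\theta'})\circ g$ is the likelihood ratio of $g^{-1}P_\theta$ to $g^{-1}P_{\theta'}$, and both belong to $\mathcal P$. Hence $s\circ g=As+b$ almost everywhere, and $A$ is invertible by minimality. By Corollary 2, $\Gamma$ is transitive on $\mathcal P$. This proves the first claim.

For the second, suppose the midpoint of two distinct members belongs to $\mathcal P$. Dividing by its density gives $c_0e^{as}+c_1e^{bs}=1$ on the support of $s$, with $c_0,c_1>0$ and $a\ne b$. A strictly convex function cannot take the same value three times, so there is no segment.

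By the first claim, the skewness $\psi'''/(\psi'')^{3/2}$ has constant absolute value, and by continuity it is constant. It equals twice the derivative of the standard deviation with respect to the mean. The variance function is thus a constant or the square of an affine function. These variance functions characterize the normal and gamma families (Morris, 1982). ∎

Conversely, Proposition 3 shows that differences are efficient for the normal location model and ratios for the gamma scale model.

Gamma distributions with unknown shape and scale admit no efficient coherent reduction. Their finite mixtures are identifiable (Teicher, 1963), so the first claim applies with $s(x)=(\ln x,x)$. Over the affine images of a single member, the skewness of the coordinates of $s(X)$ is bounded. But the skewness of $X$ tends to infinity as the shape tends to zero.

For the Poisson model the loss is total. The only affine bijection of $\{0,1,2,\dots\}$ is the identity, so every coherent separating reduction has trivial $\Gamma$. By (3), its growth rate is zero against every finite Poisson mixture.

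### 4.2. Contingency tables

Let $\mathcal P$ be the product distributions of full support on $\{0,1\}^2$. This model contains segments, so we use Theorem 1 directly.

Take $P_0$ uniform, and let both margins of $P_1$ equal $3/4$. Symmetries permute the four cells, so $P_*$ is a product distribution with cell probabilities $9/16,3/16,3/16,1/16$ in some order. Its margins must lie in $\{1/4,3/4\}$. The two coordinates then have covariance $\pm1/64$ under $Q_{1/2}$, so $Q_{1/2}\notin\mathcal P$.

No coherent reduction is therefore efficient for independence in a $2\times2$ table. Since there are only four candidates for $P_*$, inequality (2) bounds $\Delta$ below by one positive constant for all coherent separating reductions.

## 5. Discussion and Future Work

### 5.1. The two mechanisms can be combined

The conclusion of Theorem 1 cannot be replaced by "convex or a single orbit". Let $X=(U,V)$, and let $\mathcal P$ consist of all laws $N(\theta,1)\otimes\mathrm{Bernoulli}(b)$ with $0<b<1$. Take $M_n=(U_i-U_1,V_i)_{i\le n}$, whose symmetries are the translations of $U$.

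Given $Q\in\mathcal D_+$, let $b^*=Q\{V=1\}$, and consider the likelihood ratio of $M_n$ between $Q$ and the orbit with $b=b^*$. Under any other value of $b$, the conditional mean of its $n$th factor is the $Q$-mean of the Bernoulli likelihood ratio of $b$ to $b^*$ at $V_n$. This mean is one, so the process is a test martingale. By Proposition 3 it grows at rate $\mathrm{KL}(Q,\mathcal P)$. We do not claim that every model that is convex modulo a group has an efficient reduction.

### 5.2. The role of the assumptions

Some restriction on the filtration is needed. For the Poisson model, one may reveal the data two at a time and multiply the conditional likelihood ratios given the pair sums. A nondegenerate Poisson mixture has $2q(0)q(2)>q(1)^2$, so its conditional law given the sum 2 is not binomial, and the growth rate is positive. This filtration depends on the order of the data and is not coherent.

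Theorem 1 also requires a common support together with separation within all of $\mathcal D$. This excludes nonparametric nulls treated by ranks, where distributions with different supports have the same reduced law. Theorems 4(i) and 5(i) still apply there. Extending Theorem 1 to varying supports is open.

## 6. Proofs

By the Borel isomorphism theorem, we may take $\mathcal X$ to be a compact subset of $[0,1]$ and let each $m_n$ take values in $[0,1]$. Finite samples are padded arbitrarily to infinite sequences, so their laws have weakly convergent subsequences.

### 6.1. Proofs of Theorem 4 and Proposition 3

A *matching* is a distribution $\gamma$ on $\mathcal X^2$ with marginals in $\mathcal D$ such that $m_n(x^n)=m_n(y^n)$ holds $\gamma^n$-almost everywhere for every $n$. The two marginals of a matching are related by $\equiv$. Any distribution absolutely continuous with respect to a matching is again a matching.

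**Lemma 1.** *Let $(A_j,B_j)\to(A,B)$ in law, where $A_j$ takes values in a compact metric space and $B_j$ in $\mathcal X^k$. Suppose the laws of the $B_j$ are uniformly absolutely continuous with respect to $\mu^k$. Then $(A_j,B_j,f(B_j))\to(A,B,f(B))$ in law for every Borel $f:\mathcal X^k\to[0,1]$.*

*Proof.* Fix $\varepsilon>0$. By the theorems of Lusin and Tietze, $f$ agrees with a continuous function outside an open set $U$ of arbitrarily small $\mu^k$-measure. Choose $U$ so that $\Pr\{B_j\in U\}\le\varepsilon$ for all $j$. Since $U$ is open, also $\Pr\{B\in U\}\le\varepsilon$. The claim holds for the continuous function, and $\varepsilon$ is arbitrary. ∎

Suppose several exchangeable laws on $\mathcal X^n$ have densities and give $M_n$ the same distribution. We *glue* them as follows: draw $M_n$, and then draw one sample from each law, conditionally independently given this value.

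Write the samples as rows. The columns are then exchangeable. Indeed, by coherence, the values of $m_n$ before and after a permutation determine each other. So the permuted rows again share a value of $m_n$ and are conditionally independent given it. They also have the original marginal laws, and these properties determine the joint law. Coherence further shows that each $m_j$ agrees across rows on any $j$ columns.

**Lemma 2.** *Let $Q\in\mathcal D$ and glue $Q^n$ to $R_n$. Suppose that, for each $j$, the $j$-dimensional marginals of the $R_n$ are uniformly absolutely continuous with respect to $\mu^j$. Let $(X_i,Y_i)_{i\ge1}$ be a limit in law of the glued samples, along sample sizes that tend to infinity in probability. The sizes may be randomized before gluing. Then there is a random distribution $\gamma$ given which the pairs are i.i.d. from $\gamma$. Almost surely, $\gamma$ has first marginal $Q$, and $m_j(x^j)=m_j(y^j)$ holds $\gamma^j$-almost everywhere for every $j$.*

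*Proof.* The limit is exchangeable, so de Finetti's theorem gives $\gamma$. The $X_i$ are i.i.d. from $Q$, and the law of large numbers identifies the first marginal. Applying Lemma 1 once to each row shows that $m_j(X^j)=m_j(Y^j)$ almost surely in the limit. Now condition on $\gamma$. ∎

If $Q\equiv Q'$, we may take $R_n=Q'^n$. The second marginal of $\gamma$ is then $Q'$. Hence

$$Q\equiv Q'\quad\Longleftrightarrow\quad\text{some matching has marginals }Q\text{ and }Q'.\tag{4}$$

*Proof of Theorem 4.* Let $f$ range over the countably many functions obtained from the $m_n$ by permuting arguments. Define $r(x)=(f(x,\cdot))_f$, where $f(x,\cdot)$ is regarded as an element of $L^2(\mu^{n-1})$. This is a Borel map into a Polish space. It has two properties.

(a) *A coupling with marginals in $\mathcal D$ under which $r(x)=r(y)$ is a matching.* To see this, replace $x_1,\dots,x_n$ by $y_1,\dots,y_n$ one at a time. At each step the other arguments are independent of the current pair and have a density, so $m_n$ is almost surely unchanged.

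(b) *If a matching $\gamma$ has first marginal in $\mathcal D_+$, then $r(x)$ is $\gamma$-almost surely a function of $r(y)$.* By Fubini's theorem, there is a set $C$ of full $\gamma$-measure such that, for $(x,y)\in C$ and every $f$,

$$f(x,x_2,\dots,x_n)=f(y,y_2,\dots,y_n)\qquad\gamma^{n-1}\text{-a.e.}$$

Suppose $(x,y),(x',y')\in C$ and $r(y)=r(y')$. The two right-hand sides agree almost everywhere, because the second marginal is in $\mathcal D$. So the left-hand sides agree. Since the first marginal is equivalent to $\mu$, we get $r(x)=r(x')$. The conditional law of $r(x)$ given $r(y)$ is therefore degenerate.

For part (i), apply (a) to two draws from $\mu$ that are conditionally independent given a common value of $r$. Two conditionally independent copies of $M_n$ given $(r(X_i))_{i\le n}$ then coincide, so $M_n$ is a function of the recoded data.

If $Q\equiv Q'$ and both lie in $\mathcal D_+$, take a matching from (4) and apply (b) in both directions. This gives an almost everywhere invertible map $g$ with $r(y)=g(r(x))$. It carries $Q^r$ to $Q'^r$, and it is a symmetry because $\gamma$ is a matching. The reverse implication is immediate.

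For part (ii), fix $P\in\mathcal P$. Suppose the conditional law $\mu(\cdot\mid r)$ is nondegenerate with positive probability. Then for some Borel set $B_0$ the set

$$B=B_0\cap\{0<\mu(B_0\mid r)<1\}$$

has positive measure, and $\mu(B\mid r)<1$ almost surely. Draw $x$ from $P$, and draw $y$ from $\mu$ conditioned on $r(y)=r(x)$ and $y\notin B$. The law of $y$ lies in $\mathcal D$. By (a) and separation it belongs to $\mathcal P$. But it vanishes on $B$, which contradicts $\mathcal P\subseteq\mathcal D_+$. Hence $x$ is almost surely a function of $r(x)$.

Next, let $\gamma$ be a matching with first marginal in $\mathcal D_+$. Reweight it by a positive function of $x$ so that its first marginal becomes $P$. By separation, the new second marginal belongs to $\mathcal P$. So the second marginal of $\gamma$ is in $\mathcal D_+$ as well. Applying (b) in both directions, we conclude:

$$\text{every matching with first marginal in }\mathcal D_+\text{ is carried by the graph of some }g\in\Gamma.\tag{5}$$

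Together with (4), this identifies the class of $Q\in\mathcal D_+$ as $\Gamma Q$. Finally, $gP\equiv P$ and separation give $gP\in\mathcal P$. ∎

*Proof of Proposition 3.* The reduction of a subsample is an invariant of the whole sample. It is thus almost surely a function of the maximal invariant, so $M$ is coherent.

Let $\gamma$ be a matching. By Fubini's theorem we can fix pairs $(x_i,y_i)_{i\le k}$ with two properties: $x^k$ has trivial stabilizer, and for $\gamma$-almost every $(x,y)$ some $g\in G$ carries $(x^k,x)$ to $(y^k,y)$. Only one element of $G$ carries $x^k$ to $y^k$, so $\gamma$ is carried by its graph.

Hence $\Gamma=G$, and by (4) the class of any $Q\in\mathcal D$ is $GQ$. In particular, $M$ separates $GP$. The likelihood ratio of $M_n$ is a test martingale. By Theorem 5(i), proved next, its growth rate is $\min_g\mathrm{KL}(gQ,P)=\mathrm{KL}(Q,GP)$. ∎

### 6.2. Proof of Theorem 5

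**Part (i).** Let $L_n$ be the likelihood ratio of $M_n$ between $Q$ and $P$, with $L_0=1$. Put $d_n=\mathrm{KL}(Q^{M_n},P^{M_n})$, and let $D$ be the infimum of $\mathrm{KL}(Q',P)$ over $Q'\equiv Q$. Data processing gives $d_n\le nD$. We may therefore assume that $c=\liminf d_n/n$ is finite.

Define $dR_n=L_n\,dP^n$. Since $L_n=\mathbf E_P[dQ^n/dP^n\mid M_n]$ and $\sigma(M_n)$ is permutation invariant, $R_n$ is exchangeable. It gives $M_n$ the law $Q^{M_n}$, and $\mathrm{KL}(R_n,P^n)=d_n$. Divergence from a product measure is superadditive over blocks, so the $j$-dimensional marginal satisfies

$$\mathrm{KL}(R_n^{(j)},P^j)\le\frac{d_n}{\lfloor n/j\rfloor}.\tag{6}$$

Take sample sizes along which $d_n/n\to c$. By (6) the marginals have bounded divergence, so they are uniformly absolutely continuous. Pass to a subsequence and apply Lemma 2. Let $Q'$ be the second marginal of $\gamma$.

By (6) and lower semicontinuity, the law of $Y^j$ has divergence at most $jc$ from $P^j$. By the chain rule, this divergence equals $\sum_{i=0}^{j-1}\mathbf E[\mathrm{KL}(Q_i',P)]$, where $Q_i'=\mathbf E[Q'\mid Y^i]$. Martingale convergence gives $Q_i'\to Q'$ weakly, almost surely. Lower semicontinuity and Fatou's lemma now yield

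$$\mathbf E[\mathrm{KL}(Q',P)]\le c.$$

Thus $Q'\in\mathcal D$ almost surely. So $\gamma$ is a matching, $Q'\equiv Q$, and $\mathrm{KL}(Q',P)\ge D\ge c$. It follows that $c=D$ and that $\mathrm{KL}(Q',P)=D$ almost surely. This proves (i).

When $D<\infty$, the same description of $\gamma$ holds for randomized sample sizes tending to infinity. Indeed, divergence is convex, and for $n\ge j$ the right-hand side of (6) is at most $2jD$ and tends to $jD$.

**Part (ii).** We add a subscript $i$ to the quantities above when $P=P_i$. By (i) and Theorem 4(ii), $D_i=\min_g\mathrm{KL}(Q,gP_i)<\infty$. So aligned members exist.

*Step 1: one-step ratios.* Put $\ell_{n,i}=L_{n-1,i}/L_{n,i}$ and $\ell_n=(\ell_{n,i})_{i\le k}$. Then

$$\mathbf E_Q[\ell_{n,i}]=1,\qquad\mathbf E_Q[-\ln\ell_{n,i}]=d_{n,i}-d_{n-1,i}.$$

The supermartingale property under $P_i$ reads $\mathbf E_Q[T_n\ell_{n,i}\mid\mathcal F_{n-1}]\le T_{n-1}$. Hence $T_n\prod_{j\le n}(w\cdot\ell_j)$ is a supermartingale under $Q$. Let $\nu$ be uniform on $\{1,\dots,N\}$ and independent of the data. Jensen's inequality gives

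$$\frac1N\mathbf E_Q[\ln T_N]\le\mathbf E[-\ln(w\cdot\ell_\nu)].\tag{7}$$

*Step 2: a limit.* Given $\nu=n$, glue $Q^n,R_{n,1},\dots,R_{n,k}$. Move the $n$th column to the front and give it index 0. Along a subsequence of any sequence $N\to\infty$, this array and $\ell_\nu\in[0,\infty]^k$ converge jointly in law. Denote the limit of $\ell_\nu$ by $\lambda=(\lambda_1,\dots,\lambda_k)$.

The limiting columns are i.i.d. given a random distribution $\kappa$. Its first marginal is $Q$, so $X_0$ has law $Q$ and is independent of $\kappa$. By the proof of (i), the marginal of $\kappa$ on the first row and the row belonging to $P_i$ is a matching. Its second marginal has divergence $D_i$ from $P_i$. By (5), the matching is carried by the graph of some $g_i\in\Gamma$. So $P_i'=g_i^{-1}P_i$, which is determined by $\kappa$, is aligned with $Q$.

*Step 3: identification of the limit.* We claim that

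$$\lambda_i=\frac{dP_i'}{dQ}(X_0)\qquad\text{almost surely.}\tag{8}$$

Drop the index $i$, and write $Y$ for the row belonging to $P$. Let $f\ge0$ be continuous on $\mathcal X^{j+1}$, and put $\bar f=\int f(y,\cdot)\,dP(y)$. Since $\ell_n$ is a function of $M_n$, it can be computed from this row. Moreover $\ell_n\,dR_n=d(R_{n-1}\otimes P)$. So for $n>j$,

$$\mathbf E_{R_n}[\ell_nf(Y_n,Y_1,\dots,Y_j)]=\mathbf E_{R_{n-1}}[\bar f(Y_1,\dots,Y_j)].$$

Average over $n\le N$. Replacing $R_{n-1}$ by $R_n$ on the right changes the average by $O(1/N)$. Fatou's lemma then gives, in the limit,

$$\mathbf E[\lambda f(Y_0,Y_1,\dots,Y_j)]\le\mathbf E[\bar f(Y_1,\dots,Y_j)].$$

This is an inequality between two finite measures on a compact sequence space. It therefore extends to all nonnegative Borel functions of $(Y_0,Y_1,\dots)$.

The distribution $Q'=gQ$ is a function of $(Y_1,Y_2,\dots)$. Apply the inequality to a jointly measurable version of $h=dQ'/dP$, evaluated at $Y_0$. This yields

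$$\mathbf E[\lambda h(Y_0)]\le1.$$

On the other hand, $\mathbf E[\ln h(Y_0)]=\mathbf E[\mathrm{KL}(Q',P)]=D$. The positive parts of $\ln\ell_\nu$ are uniformly integrable because $\mathbf E[\ell_\nu]=1$. Hence

$$\mathbf E[-\ln\lambda]\le\lim_N\mathbf E[-\ln\ell_\nu]=\lim_Nd_N/N=D.$$

So $\lambda h(Y_0)$ has mean at most one and a nonnegative expected logarithm. It must equal one almost surely. Since $Y_0=gX_0$, this is (8).

*Step 4: conclusion.* Assume without loss of generality that $w_1>0$, and write

$$-\ln(w\cdot\ell_\nu)=-\ln\ell_{\nu,1}-\ln\frac{w\cdot\ell_\nu}{\ell_{\nu,1}}.$$

The mean of the first term tends to $D_1=\mathbf E[-\ln\lambda_1]$. The last logarithm is at least $\ln w_1$, and it converges in law because $\lambda\in(0,\infty)^k$ almost surely. By Fatou's lemma and (8),

$$\limsup_N\mathbf E[-\ln(w\cdot\ell_\nu)]\le\mathbf E[-\ln(w\cdot\lambda)]=\mathbf E\Big[\mathrm{KL}\Big(Q,\sum_iw_iP_i'\Big)\Big].$$

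Together with (7), this proves (3).

**Part (iii).** We use the Kuhn–Tucker conditions for log-optimal portfolios (Algoet and Cover, 1988). They give an $\mathcal F_{n-1}$-measurable probability vector $W_n$ with

$$\mathbf E_Q\big[\ell_{n,i}/(W_n\cdot\ell_n)\mid\mathcal F_{n-1}\big]\le1\qquad\text{for all }i.$$

Thus $T_n=\prod_{j\le n}(W_j\cdot\ell_j)^{-1}$ is a supermartingale under each $P_i$, and hence under all of $\mathcal P$.

Include $W_\nu$ among the variables of Step 2. Its limit $W$ is independent of $X_0$, because $W_n$ is independent of $X_n$. The $P_i'$ are now nonrandom, and the positive parts of $\ln(W_\nu\cdot\ell_\nu)$ are uniformly integrable. Along the subsequence, therefore,

$$\liminf_N\frac1N\mathbf E_Q[\ln T_N]\ge\mathbf E\Big[\mathrm{KL}\Big(Q,\sum_iW_iP_i'\Big)\Big]\ge\min_w\mathrm{KL}\Big(Q,\sum_iw_iP_i'\Big).$$

The reverse inequality is (3). ∎

### 6.3. Proof of Theorem 6

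The group $\Gamma$ embeds in the invertible linear isometries of $L^1(\mu)$ with the strong operator topology. It is therefore a separable metrizable group, and $g\mapsto gP$ is continuous.

Suppose $g_jP\to P'\in\mathcal P$ in total variation. Along a subsequence, the laws of $(X,g_jX)$ under $P$ converge weakly. By Lemma 1 the limit is a matching of $P$ and $P'$. By (5) it is carried by the graph of some $g\in\Gamma$. Another application of Lemma 1, with $f=g$, gives $g_j\to g$ in $P$-probability.

For continuous $h$, consider the measure $R=(h\circ g)\cdot P$. Then

$$g_jR-gR=g_j\big((h\circ g-h\circ g_j)\cdot P\big)+h\cdot(g_jP-P'),$$

and both terms tend to zero in total variation. The densities of such $R$ are dense in $L^1(\mu)$, so $g_j\to g$ in $\Gamma$. The orbit map is thus proper. The preimage of a compact neighbourhood of $P$ is then a compact neighbourhood of the identity.

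What remains is Wijsman's computation (see Andersson, 1982), which needs no topology on $\mathcal X$. Define $\chi$ by $\int F(hg)\,d\rho(g)=\chi(h)\int F\,d\rho$, and recall the inversion formula

$$\int F(g^{-1})\chi(g)\,d\rho(g)=\int F\,d\rho.$$

Put $\bar P=\int(gP)^n\,d\rho(g)$ and $\bar Q=\int(gQ)^n\,d\rho(g)$. By assumption $\bar P$ is $\sigma$-finite. Each $h\in\Gamma$ multiplies both measures by $\chi(h)$, so $B_n=d\bar Q/d\bar P$ is invariant. For an invariant event $A$,

$$\begin{aligned}Q^n(A)&=\int\!\!\int_A\frac{d(gP)^n}{d\bar P}\,dQ^n\,d\rho(g)\\&=\int\chi(g)\int_A\frac{dP^n}{d\bar P}\,d(g^{-1}Q)^n\,d\rho(g)\\&=\int_A\frac{dP^n}{d\bar P}\,d\bar Q=\int_AB_n\,dP^n.\end{aligned}$$

So $B_n$ is the stated likelihood ratio. Since $T_n$ is invariant, $\mathbf E_Q[T_n/B_n]=\mathbf E_P[T_n]\le1$. Jensen's inequality completes the proof. ∎

### 6.4. Proof of the main theorem, Theorem 1

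Invariance of $\mathcal P$ is Theorem 4(ii), and $P_*$ exists by Theorem 5(ii). Put $\varphi(t)=\mathrm{KL}(Q_t,\mathcal P)$. We bound the increase of $\varphi$ along the segment. Fix $t\in(0,1)$, and write $Q=Q_t$ and $u=dP_*/dQ$, so that $0<u\le1/t$.

**Step 1: $P_*$ is the only member of its orbit aligned with $Q$.** For every $R\in\mathcal P$,

$$\mathrm{KL}(Q,R)=(1-t)\,\mathrm{KL}(P_0,R)+t\,\mathrm{KL}(P_*,R)-J,$$

where $J=(1-t)\mathrm{KL}(P_0,Q)+t\,\mathrm{KL}(P_*,Q)$ is finite and does not depend on $R$. Over $\Gamma P_*$, the first term is minimized at $P_*$. The second is minimized only at $P_*$.

**Step 2: a nearly optimal likelihood ratio gains little under $P_*$.** Let $\varepsilon>0$, $\Delta'=\Delta+2\varepsilon$ and $w=\sqrt{t\Delta'}$. Choose $P_2\in\mathcal P$ with $\mathrm{KL}(Q,P_2)\le\varphi(t)+\varepsilon$. Apply (3) to $P_2$ and $P_*$ with weights proportional to $1$ and $w$. By Step 1, there is an aligned $P\in\Gamma P_2\subseteq\mathcal P$ such that

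$$\mathrm{KL}(Q,P)\le\varphi(t)+\varepsilon,\qquad\mathrm{KL}\Big(Q,\frac{P+wP_*}{1+w}\Big)\ge\varphi(t)-\Delta-\varepsilon.$$

Put $v=dP_*/dP$ and $A=\ln(1+wv)$. The second divergence equals $\mathrm{KL}(Q,P)+\ln(1+w)-\mathbf E_Q[A]$. Hence

$$\mathbf E_Q[A]\le w+\Delta'.$$

Now $dQ/dP=v/u$, and $wv=e^A-1\le Ae^A$. Using Jensen's inequality and $u\le1/t$,

$$\begin{aligned}\mathbf E_{P_*}\Big[\ln\frac{dQ}{dP}\Big]&\le\mathbf E_{P_*}\Big[\ln\frac A{wu}\Big]+\mathbf E_{P_*}[A]\\&\le\ln\frac{\mathbf E_Q[A]}w+\frac{\mathbf E_Q[A]}t\\&\le\frac{\Delta'}w+\frac{w+\Delta'}t=2\sqrt{\frac{\Delta'}t}+\frac{\Delta'}t.\end{aligned}\tag{9}$$

**Step 3: moving along the segment.** For $t<t'<1$, write $Q_{t'}=(1-a)Q+aP_*$ with $a=(t'-t)/(1-t)$. Then

$$\varphi(t')\le\mathrm{KL}(Q_{t'},P)=\mathrm{KL}(Q_{t'},Q)+(1-a)\,\mathrm{KL}(Q,P)+a\,\mathbf E_{P_*}\Big[\ln\frac{dQ}{dP}\Big].$$

The first term is at most the $\chi^2$-divergence, which equals $a^2\,\mathrm{Var}_Q(u)\le a^2/t$. Insert (9) and let $\varepsilon\to0$. With $b(t)=2\sqrt{\Delta/t}+\Delta/t$, we obtain

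$$\varphi(t')\le\varphi(t)+(t'-t)\frac{b(t)}{1-t}+\frac{(t'-t)^2}{t(1-t)^2}.$$

This holds for all $0<t<t'<1$. Summing it over finer and finer partitions removes the quadratic term:

$$\varphi(t')\le\varphi(t)+\int_t^{t'}\frac{b(z)}{1-z}\,dz.\tag{10}$$

**Step 4: conclusion.** By convexity, $\varphi(t)\le\mathrm{KL}(Q_t,P_0)\le t\,\mathrm{KL}(P_*,P_0)$.

If $\Delta=0$, letting $t\to0$ in (10) gives $\varphi(t')=0$ for every $t'\in(0,1)$. By Pinsker's inequality and closedness, $Q_{t'}\in\mathcal P$.

If $0<\Delta<1/2$, take $t=\Delta$ and $t'=1/2$. The integral in (10) is at most

$$4\sqrt{2\Delta}+2\Delta\ln\frac1{2\Delta}\le7\sqrt\Delta,$$

where we used $x\ln(1/x)\le(2/e)\sqrt x$. This gives (2). If $\Delta\ge1/2$, then (2) follows from the convexity bound at $t=1/2$. ∎

*Proof of Corollary 2.* Statement 1 implies statement 2. Under statement 2, $\Delta=0$ for every pair $P_0,P_1$. As $\mathcal P$ contains no segment, Theorem 1 forces $P_*=P_0$. So $P_0\in\Gamma P_1$, which is statement 3. Statements 3 and 4 are equivalent by Theorem 4(ii).

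If they hold, then for each $Q\in\mathcal D_+$ the likelihood ratio of $M_n$ is a test martingale. By Theorems 4(ii) and 5(i), its growth rate is $\min_g\mathrm{KL}(Q,gP)=\mathrm{KL}(Q,\mathcal P)$. This is statement 1. ∎

## References

Algoet, P. H. and Cover, T. M. (1988). Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *Ann. Probab.* **16**, 876–898.

Andersson, S. (1982). Distributions of maximal invariants using quotient measures. *Ann. Statist.* **10**, 955–961.

Borgs, C., Chayes, J. and Lovász, L. (2010). Moments of two-variable functions and the uniqueness of graph limits. *Geom. Funct. Anal.* **19**, 1597–1619.

Choe, Y. J. and Ramdas, A. (2026). Combining evidence across filtrations. arXiv:2402.09698.

Corenflos, A. (2026). An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* **12**, 768–793.

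Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. *Ann. Math. Statist.* **33**, 986–1001.

Fisher, R. A. (1936). Uncertain inference. *Proc. Amer. Acad. Arts Sci.* **71**, 245–258.

Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *J. R. Stat. Soc. B* **86**, 1091–1128.

Hao, Y. and Grünwald, P. (2024). E-values for exponential families: the general case. arXiv:2409.11134.

Henzi, A. and Law, M. (2024). A rank-based sequential test of independence. *Biometrika* **111**, 1169–1186.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem. *J. R. Stat. Soc. B* **20**, 102–107.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* **10**, 65–80.

Pérez-Ortiz, M. F., Lardy, T., de Heide, R. and Grünwald, P. D. (2024). E-statistics, group invariance and anytime-valid testing. *Ann. Statist.* **52**, 1410–1432. arXiv:2208.07610.

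Ram, A. and Ramdas, A. (2026). The optimal betting wealth growth rate. arXiv:2604.25280.

Ramdas, A., Grünwald, P., Vovk, V. and Shafer, G. (2023). Game-theoretic statistics and safe anytime-valid inference. *Statist. Sci.* **38**, 576–601.

Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. M. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. *Internat. J. Approx. Reason.* **141**, 83–109.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34**, 1265–1269.

Vershik, A. M. (2002). Classification of measurable functions of several variables and invariantly distributed random matrices. *Funct. Anal. Appl.* **36**, 93–105.

Vershik, A. M. and Haböck, U. (2007). Compactness of the congruence group of measurable functions in several variables. *J. Math. Sci.* **141**, 1601–1607.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* **117**, 16880–16890.

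Woodworth, G. G. (1970). Large deviations and Bahadur efficiency of linear rank statistics. *Ann. Math. Statist.* **41**, 251–283.
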